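# Recovery Bursts Yield Horizon-Free Behavior Cloning for Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Injecting noise into expert demonstrations prevents exponential compounding error in continuous control. For a stabilizing expert and possibly unstable dynamics, the guarantee of Zhang, Pfrommer, Pan, Matni and Simchowitz bounds rollout error by $O(T)$ times regression error, where $T$ is the horizon, and requires smoothness. Under the same assumptions, we replace $T$ by $\min\{T,\log(2+R)\}$, where $R$ is the radius of the initial state distribution. The other constants remain polynomial, and data is still collected in one round. The new ingredient is a burst of decaying noise, applied both during demonstrations and by the learner when it leaves the expert's path. Lower bounds show that both uses are needed. We also give two horizon-free guarantees that require no smoothness, one of which deploys the cloned policy unchanged.

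## 1 Introduction

Behavior cloning fits a policy to expert actions by regression. At deployment, small errors move the system to states that the demonstrations did not cover, where the errors may be larger. In continuous control, this can amplify regression error exponentially in the horizon, even when the expert stabilizes the system (Simchowitz et al., 2025).

Zhang et al. (2025) gave two remedies. For open-loop stable dynamics, suitably structured action chunking has horizon-free amplification. For general dynamics, mixing clean and noise-injected demonstrations has amplification linear in $T$, provided the dynamics and policies are smooth. They left open whether the factor $T$ can be avoided, and what role smoothness plays. We address both questions.

**Contributions.** The table compares amplification factors. Here $d$ is the action dimension, $\rho$ is the expert's contraction rate, $\varepsilon$ is a chosen accuracy, and $O_\star$ hides polynomials in the system constants.

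| Result | Smoothness | Deployment | Amplification | Additive error |
|---|---|---|---|---|
| Zhang et al., Theorem 2 | required | unchanged | $O_\star(T)$ | none |
| **Theorem 1** | required | at most one burst | $O_\star(\min\{T,\log(2+R)\})$ | none |
| **Theorem 2** | not required | repeated bursts | $O_\star(\log(B^2/\varepsilon))$ | $O_\star(T\varepsilon+\text{forecast error})$ |
| **Theorem 3** | not required | unchanged | $e^{\tilde O(d/(1-\rho))}\log(B^2/\varepsilon)$ | $O_\star(T\varepsilon)$ |

The last two rows assume action errors bounded by some $B\ge1$; Theorem 3 can use $R<\infty$ instead. For a finite realizable class $\Pi$ and $R<\infty$, Theorem 1 gives total rollout error $\tilde O(\log|\Pi|/n)$ from $n$ demonstrations, with only logarithmic dependence on $T$.

**Takeaways.**

> **The factor $T$ is the cost of not recovering.** Small noise certifies that the learner is stable near the expert. One large error can still strand it for the rest of the episode, so the earlier bound is tight for its procedure.

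> **Noise can bring a lost learner back.** Noise that dominates the learner's errors makes its trajectory statistically close to that of a noisy expert. As the noise decays, the expert returns to its path, and the learner follows.

## 2 Preliminaries

States $x_t\in\mathbb R^{d_x}$ and actions $u_t\in\mathbb R^d$ evolve by $x_{t+1}=f(x_t,u_t)$, with $x_1\sim D$ and $f$ unknown. The expert $\pi^\star$ and the fitted policy $\hat\pi$ are deterministic and Markovian. Write
$$F(x,w)=f(x,\pi^\star(x)+w),\qquad e=\hat\pi-\pi^\star .$$
We call $w$ a *perturbation*. Running $\hat\pi$ amounts to running $F$ with $w_t=e(x_t)$.

Let $(\hat x_t,\hat u_t)$ and $(x_t^\star,u_t^\star)$ be the trajectories of a deployed policy $\pi$ and of the expert, from the same $x_1$. Following Zhang et al., we compare
$$J_{\rm traj}(\pi)=\mathbb E\sum_{t=1}^T\min\big\{1,\|\hat x_t-x^\star_t\|^2+\|\hat u_t-u_t^\star\|^2\big\},\qquad J_{\rm demo}(\hat\pi;P)=\mathbb E_P\sum_{t=1}^T\|e(x_t)\|^2 .$$
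The first expectation includes any randomness of $\pi$. In the second, $P$ is the law of the demonstrations. Their labels are always the clean actions $\pi^\star(x_t)$.

**Assumption 2.1 (Stability).** The policies $\pi^\star,\hat\pi$ are $L$-Lipschitz. The closed loop $F$ is $(C,\rho)$-exponentially incrementally input-to-state stable (EISS): any two of its trajectories satisfy
$$\|x_t-x_t'\|\le C\rho^{t-1}\|x_1-x_1'\|+C\sum_{s<t}\rho^{t-1-s}\|w_s-w_s'\| .$$
Without loss of generality, $L,C\ge1$ and $\rho\in[1/2,1)$.

**Assumption 2.2 (Smoothness).** The Jacobian of $f$ is $C_{\rm reg}$-Lipschitz, and those of $\pi^\star,\hat\pi$ are $C_\pi$-Lipschitz.

Throughout, the $z_t$ are independent and uniform on the unit ball of $\mathbb R^d$. Let $P_\sigma$ be the law of demonstrations with $w_t=\sigma z_t$, so that $P_0$ is the clean law. The following result is our point of comparison; our proofs do not use it.

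**Theorem A (Zhang et al., 2025, Theorem 2).** *Under Assumptions 2.1 and 2.2, for $\sigma$ below an inverse polynomial in the system constants,*
$$J_{\rm traj}(\hat\pi)\le O_\star(T)\,\sigma^{-2}\,J_{\rm demo}\big(\hat\pi;\tfrac12(P_0+P_\sigma)\big).$$

**Additional Notation.** Some iterate of $F(\cdot,0)$ is a contraction, so $F(\cdot,0)$ has a unique fixed point $x_\infty$. Let $R\in[0,\infty]$ satisfy $\|x_1-x_\infty\|\le R$ almost surely. Set
$$\theta=\rho^{1/4},\qquad S=\frac{C}{1-\theta},\qquad \Lambda=2LC,\qquad \kappa=4d\Lambda S,\qquad H=4S\kappa .$$
The notation $O_\star$ hides polynomials in $C,L,d,1/(1-\rho)$ and, when smoothness is assumed, $C_{\rm reg},C_\pi$. It hides no dependence on $T$, $R$ or $d_x$.

## 3 One Recovery Burst Removes the Horizon Factor

Proofs for this section are in Appendix A.

**Definition 3.1 (Burst).** Given $0<b\le Q$, let $\ell$ be the least integer with $HQ\theta^\ell\le b$. For $0\le i<\ell$, set
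$$\nu_i=\kappa Q\theta^i,\qquad a=\frac{b}{8dS^2},\qquad h_i=a+2\Lambda Q\rho^i .$$
At step $i$ of a $(Q,b)$-burst, the **learner** plays $\hat\pi(x)+\nu_iz_i$, and the **expert** plays $\pi^\star(x)+(\nu_i+h_i)z_i$. The learner's burst *fails at step $i$* if its state there has $\|e(x)\|>h_i$.

Until a failure occurs, the expert's slightly larger noise ball contains the learner's shifted one. The radii are chosen so that the density ratio over the whole burst is less than 3.

**Proposition 3.2 (Recovery).** *Let Assumption 2.1 hold, and let $y_0,y_1,\dots$ be an unperturbed expert trajectory. Start a learner's burst at a fixed state $\hat x_0$, and an expert's burst at a state $\tilde x_0$ independent of the burst noise. Suppose both are within $Q$ of $y_0$. For every $n\le\ell$:*

1. *$\|\tilde x_n-y_n\|\le HQ\theta^n$. The same bound holds for $\hat x_n$ if the learner has not failed before step $n$. For $n=\ell$, the bound is at most $b$.*
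2. *The learner fails before step $n$ with probability at most $3a^{-2}\sum_{i<n}\mathbb E\|e(\tilde x_i)\|^2$.*

The demonstrations need not cover the learner's starting state. One burst distribution certifies recovery from every point in a ball of radius $Q$.

To specify the procedure, define
$$M=1+C_\pi S^2+4LS^3\big(C_{\rm reg}(1+L)^2+CC_\pi\big),\qquad \sigma_0=\frac{1}{128\Lambda S^2M\sqrt{d+2}},\qquad \beta=\frac1{32\Lambda M}.$$
Given $0<\sigma\le\sigma_0$, use $(Q,b)$-bursts with
$$\alpha=M\sigma_0\sigma,\qquad b=\frac{\alpha}{4L},\qquad Q=2\Lambda(CR+1).$$
Their length is $\ell=O_\star(\log\frac{2+R}{\sigma})$. We take $\ell=\infty$ if $R=\infty$.

**Practice 1 (Noise Injection with Recovery).** If $T\le2\ell$, fit $\hat\pi$ on $P_{\rm rec}=\frac12(P_0+P_\sigma)$ and deploy it unchanged. Otherwise:

- *Collect.* Let $P_{\rm burst}$ be the law of an expert executing consecutive bursts from time 1. Fit $\hat\pi$ on $P_{\rm rec}=\frac13(P_0+P_\sigma+P_{\rm burst})$. Store the final state $\bar x$ of any clean demonstration.
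- *Deploy.* Run $\hat\pi$. At the first time $t\in\{2,\dots,\ell+1\}$, if any, at which
$$\|\hat x_t-\bar x\|>CR\rho^{t-1}+\beta/2,$$
execute one learner's burst. Then run $\hat\pi$ to the end.

Call the deployed policy $\hat\pi_{\rm rec}$. It requires bounds on the constants, but no dynamics model and no further expert feedback.

**Theorem 1.** *Under Assumptions 2.1 and 2.2, for every $0<\sigma\le\sigma_0$,*
$$J_{\rm traj}(\hat\pi_{\rm rec})\le O_\star\Big(\min\Big\{T,\ \log\frac{2+R}{\sigma}\Big\}\Big)\,\sigma^{-2}\,J_{\rm demo}(\hat\pi;P_{\rm rec}).$$
*In particular, for $\sigma=\sigma_0$,*
$$J_{\rm traj}(\hat\pi_{\rm rec})\le O_\star\big(\min\{T,\log(2+R)\}\big)\,J_{\rm demo}(\hat\pi;P_{\rm rec}).$$

For $R=\infty$, this recovers Theorem A up to the polynomial constants. For finite $R$, the amplification is bounded independently of $T$. No lower bound on the sample size or moment condition on the errors is needed.

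The proof conditions on $x_1$. Hence, for unbounded $D$, one may use any finite $R$, taking $\bar x$ from a demonstration that starts within that radius. This adds $T\Pr(\|x_1-x_\infty\|>R)$ to the bound.

Theorems A and 1 measure regression error on different distributions. The next corollary shows that the gain survives when we count demonstrations.

**Corollary 3.3.** *Let $R<\infty$ and $\sigma=\sigma_0$. Let $\Pi\ni\pi^\star$ be a finite class whose members satisfy Assumptions 2.1 and 2.2. Draw $n\ge2\log(3|\Pi|/\delta)$ trajectories from each component of $P_{\rm rec}$. With probability at least $1-\delta$, every $\hat\pi\in\Pi$ that fits all the labels satisfies*
$$J_{\rm traj}(\hat\pi_{\rm rec})\le O_\star\big((1+R)^2\log(2+R)\big)\,\frac{\log(2nT)\log(3|\Pi|/\delta)}{n}.$$

The general bound for cloning a deterministic expert, with per-step costs in $[0,1]$, is $O(T\log(|\Pi|/\delta)/n)$ (Foster et al., 2024).

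> **Key Findings.** Clean data controls the tracking error, small noise certifies local stability, and bursts certify recovery. Together they give horizon-free imitation without open-loop stability or interaction.

## 4 Multiscale Noise Removes the Need for Smoothness

Smoothness lets one small noise level certify the learner's behavior at all smaller scales. Without it, we supervise each scale directly. This section uses Assumption 2.1 but not Assumption 2.2, and its proofs are in Appendix B.

Apart from condition (b) of Theorem 3, the theorems and proofs also apply when $f,\pi^\star,\hat\pi$ depend on time, provided EISS holds from every starting time.

### 4.1 Polynomial Constants from a Forecast

To choose the size of a burst, the learner estimates its deviation using a forecast $\hat y_t(x_1)$ of the expert's state. Write
$$J_{\rm pred}=\mathbb E\sum_{t=1}^T\|\hat y_t-x_t^\star\|^2 .$$
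This is another supervised error on clean demonstrations.

Suppose $\sup\|e\|\le B$, and fix an integer $m\ge1$. Define *levels* $\lambda_j=2^{j-m}\cdot32dS^2B$ for $j\ge0$. A level-$\lambda$ burst is a $(2\lambda,\lambda/4)$-burst. All these bursts have the same length $\ell=O_\star(1)$.

**Practice 2 (Adaptive Bursts).**

- *Collect.* With probability $1/2$, record a clean trajectory. Otherwise draw $j\in\{0,\dots,m-1\}$ and $\phi\in\{1,\dots,\ell\}$ uniformly. The expert acts cleanly before time $\phi$ and executes consecutive level-$\lambda_j$ bursts from then on. Call this law $P_{\rm ad}$.
- *Deploy.* Start a burst at time 1. A burst starting at time $\tau$ uses the smallest level $\lambda\ge\|\hat x_\tau-\hat y_\tau\|$. Start the next burst after $\ell$ steps, or as soon as $\|\hat x_t-\hat y_t\|>3H\lambda$. Call this policy $\hat\pi_{\rm ad}$.

**Theorem 2.** *Under Assumption 2.1, if $\sup\|e\|\le B$, then*
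$$J_{\rm traj}(\hat\pi_{\rm ad})\le O_\star(1)\Big(m\,J_{\rm demo}(\hat\pi;P_{\rm ad})+J_{\rm pred}+4^{-m}TB^2\Big).$$

Using a single clean demonstration as the forecast gives $J_{\rm pred}\le S^2\operatorname{diam}(\operatorname{supp}D)^2$ by EISS, which is independent of $T$. Alternatively, one can fit a closed-loop model $g$ whose $n$-th iterate is $C\rho^n$-Lipschitz for all $n$, and set $\hat y_t=g^{t-1}(x_1)$. Telescoping and Young's inequality then give
$$J_{\rm pred}\le S^2\,\mathbb E\sum_{t<T}\|g(x_t^\star)-x^\star_{t+1}\|^2.$$

### 4.2 Deploying the Cloned Policy Unchanged

We can dispense with both the forecast and the deployment noise, at the price of a larger constant.

**Practice 3 (Multiscale Noise Injection).** Given $\sigma>0$ and $m\ge1$, fit $\hat\pi$ on $P_{\rm ms}=\frac1m\sum_{j=0}^{m-1}P_{2^{-j}\sigma}$ and deploy it unchanged.

**Theorem 3.** *Under Assumption 2.1, for every $\sigma>0$ and $m\ge1$,*
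$$J_{\rm traj}(\hat\pi)\le Km\,(1+T_0\sigma^{-2})\,J_{\rm demo}(\hat\pi;P_{\rm ms})+O_\star(4^{-m}T\sigma^2),$$
*where $\log K=O\big(\frac{d}{1-\rho}\log^2\frac{2LC}{1-\rho}\big)$. One may always take $T_0=T$. One may take $T_0=1$ if either* (a) *$\sigma\ge\sup\|e\|$ or* (b) *$\sigma\ge8\Lambda CR$.*

The reason is that a large error is determined, up to a constant factor, by a bounded number of recent perturbations. Noise at the matching scale reproduces those perturbations with probability bounded below independently of $T$.

> **Key Findings.** Smoothness is not needed to prevent compounding in the horizon. Logarithmically many noise scales replace it, together with either a forecast or a constant exponential in the action dimension.

## 5 Both Interventions Are Necessary

Practice 1 changes the data and the deployment. Neither change alone gives horizon-free amplification with polynomial constants. In both results below, the expert and dynamics satisfy Assumptions 2.1 and 2.2 with universal constants. Proofs are in Appendix C.

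**Proposition 5.1 (Small perturbations do not suffice).** *For all $d,n,T\ge1$ and $R\ge1$, there is a family of instances with initial radius $R$ and the following property. Suppose $n$ demonstrations are collected, possibly adaptively, with perturbations of norm at most $R$. Then the zero policy has $J_{\rm demo}=O(R^2/n)$ on every instance. Yet every algorithm, even one returning a randomized, history-dependent policy, has on some instance*
$$\mathbb E\,J_{\rm traj}\ge\frac{\min\{T,2^{d-1}\}}{8n}.$$

**Proposition 5.2 (Changing the data does not suffice).** *For each $d$ there is an instance with $R=4$ such that, for every $T$ and every law $P$ of perturbed demonstrations, the following hold with a universal $c>0$.*

1. *Some $O(1)$-Lipschitz, $O(1)$-smooth policy has*
$$J_{\rm traj}(\hat\pi)=T\ge c\min\{T,2^d\}\,J_{\rm demo}(\hat\pi;P).$$
*If the perturbations have norm at most 1, the factor is $cT$, even for $d=1$.*
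2. *Some $O(1)$-Lipschitz policy has*
$$J_{\rm traj}(\hat\pi)\ge T/2\ge c\min\{2^T,2^d\}\,J_{\rm demo}(\hat\pi;P).$$

Thus the factor $T$ in Theorem A is tight, and the exponential dependence on $d$ in Theorem 3 is unavoidable for unchanged deployment.

## 6 Related Work

The closest work is Zhang et al. (2025), whose setting and error measures we adopt. They also obtain a horizon-free bound in a maximum-over-time norm. Under hypercontractivity, they move the factor $T$ to a term quadratic in $J_{\rm demo}$. Our local analysis (Lemmas A.1 and A.2) reworks their idea that small noise controls the relevant part of the policy Jacobian, which builds on Pfrommer et al. (2022). The recovery and multiscale arguments are what we add.

DAgger (Ross et al., 2011) obtains corrective labels interactively, and DART (Laskey et al., 2017) tunes injected noise over several rounds. Comparing noisy policies by a change of measure appears in DART and in Maran et al. (2023). Block et al. (2023) use noise at both training and test time. Our density-ratio calculation resembles composition in differential privacy (Dwork et al., 2006), and Practice 2 borrows the zooming strategy of Brockett and Liberzon (2000). Simchowitz et al. (2025) observed that randomized or non-Markovian policies can evade their lower bound for stable systems.

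More recently, Cao and Xie (2026) proved amplification linear in the horizon for stable dynamics and learners that are continuous in total variation. They also use a model-based augmentation to avoid policy smoothness under action quantization. Lazzati et al. (2026) obtained a factor $(k+1)^{T/k}$ for chunks or delays of length $k$ under Lipschitz assumptions alone.

## 7 Discussion and Limitations

Our procedures use large perturbations, so they require an expert that remains stabilizing under them and a system that tolerates them. Proposition 5.1 shows that perturbations of order $R$ are necessary in the worst case. Regression on this broader data may also be harder; Corollary 3.3 accounts for that cost only for finite realizable classes.

Theorem 1 uses time invariance, and we do not know whether its factor $\log R$ is necessary. We have not determined whether the forecast in Theorem 2 can be removed while keeping polynomial constants. The constants are not optimized, and we report no experiments.

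## References

- A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz, R. Tedrake (2023). Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior. arXiv:2307.14619.
- R. Brockett, D. Liberzon (2000). Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control* 45.
- H. Cao, T. Xie (2026). Understanding behavior cloning with action quantization. arXiv:2603.20538.
- C. Dwork, F. McSherry, K. Nissim, A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- D. Foster, A. Block, D. Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- M. Laskey, J. Lee, R. Fox, A. Dragan, K. Goldberg (2017). DART: Noise injection for robust imitation learning. arXiv:1703.09327.
- F. Lazzati, K. Stachowicz, W. Chen, A. M. Metelli, A. Wagenmaker, S. Levine (2026). Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547.
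- D. Maran, A. M. Metelli, M. Restelli (2023). Tight performance guarantees of imitator policies with continuous actions. arXiv:2212.03922.
- D. Pfrommer, T. Zhang, S. Tu, N. Matni (2022). TaSIL: Taylor series imitation learning. *NeurIPS*.
- S. Ross, G. Gordon, J. A. Bagnell (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.
- M. Simchowitz, D. Pfrommer, A. Jadbabaie (2025). The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.
- T. Zhang, D. Pfrommer, C. Pan, N. Matni, M. Simchowitz (2025). Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061; *ICLR* 2026.

## Appendix A. Proofs for Section 3

Except in Section A.4, Appendices A and B condition on $x_1$. The *cost* is the sum inside the expectation defining $J_{\rm traj}$. Let $X_t(w)$ be the state at time $t$ under the perturbation sequence $w$, and write
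$$\Phi_t(w)=e(X_t(w)),\qquad \epsilon_t=\|e(x_t^\star)\|,\qquad \Delta_t=\|\hat x_t-x_t^\star\|.$$
Define $|w|_1=0$ and $|w|_t=\max_{s<t}\theta^{t-1-s}\|w_s\|$, so that $|w|_{t+1}=\max\{\theta|w|_t,\|w_t\|\}$. EISS gives
$$\|X_t(w)-x_t^\star\|\le S|w|_t,\qquad \|\Phi_t(w)-\Phi_t(w')\|\le\Lambda\sum_{s<t}\rho^{t-1-s}\|w_s-w'_s\|. \tag{1}$$
We often use $\sum_{i\ge0}\theta^i\le S$ and $\theta\ge2^{-1/4}$.

### A.1 Proof of Proposition 3.2

Minimality of $\ell$ gives $\nu_{\ell-1}>b/(4S)$, so $\sum_{i<\ell}1/\nu_i\le4S^2/b$. Therefore
$$d\sum_{i<\ell}\frac{h_i}{\nu_i}\le\frac{4dS^2a}{b}+\frac{2d\Lambda S}{\kappa}=1. \tag{2}$$

*Part 1.* The expert's perturbation at step $i$ has norm at most $\nu_i+h_i\le2\nu_i$. The same is true of the learner's perturbation $e(\hat x_i)+\nu_iz_i$ before failure. By EISS, the distance to $y_n$ is at most
$$C\rho^nQ+2C\kappa Q\sum_{i<n}\rho^{n-1-i}\theta^i\le(C+3S\kappa)Q\theta^n\le HQ\theta^n .$$

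*Part 2.* Condition on $\tilde x_0$. Let $x_i(w)$ and $x_i'(w)$ be the trajectories of $F$ from $\hat x_0$ and $\tilde x_0$ under the same perturbations. Then
$$\|e(x_i(w))-e(x_i'(w))\|\le2\Lambda Q\rho^i=h_i-a. \tag{3}$$
Let $W_i$ be the set of $(w_0,\dots,w_{i-1})$ such that $\|e(x_j(w))\|\le h_j$ for all $j<i$ and $\|e(x_i(w))\|>h_i$.

Given its earlier perturbations, the learner's $w_j$ is uniform on the ball of radius $\nu_j$ centered at $e(x_j(w))$. On $W_i$, for $j<i$, this ball lies inside the expert's noise ball. So on $W_i$ the learner's joint density is at most
$$\prod_{j<i}(1+h_j/\nu_j)^d\le\exp(1)<3$$
times the expert's, by (2).

By (3), membership in $W_i$ forces $\|e(x'_i(w))\|>a$. Hence
$$\Pr(\text{first failure at step }i)\le3\Pr(\|e(\tilde x_i)\|>a)\le3a^{-2}\,\mathbb E\|e(\tilde x_i)\|^2 .$$
Sum over $i<n$ and average over $\tilde x_0$. ∎

### A.2 Local Stability

Let $\tilde\epsilon_t=(\mathbb E\|\Phi_t(\sigma z)\|^2)^{1/2}$. Call time $t$ *good* if $\max\{\epsilon_t,\tilde\epsilon_t\}\le\alpha$, and *bad* otherwise. Our constants satisfy
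$$b\le\alpha\le\beta/(24S),\qquad S\sigma\le1.$$

**Lemma A.1.** *If $t$ is good and $|w|_t\le1/(8M)$, then $\|\Phi_t(w)\|\le\epsilon_t+|w|_t/4$.*

*Proof.* One-step EISS gives $\|\nabla_uf\|\le C$ everywhere. By the chain rule, the Jacobian of $F$ is Lipschitz with constant $M_F=C_{\rm reg}(1+L)^2+CC_\pi$.

Let $\mathsf A_s,\mathsf B_s$ be the partial Jacobians of $F$ at $(x_s^\star,0)$. For an arbitrary sequence $w$, put $\delta_s=X_s(w)-x_s^\star$. Then $\delta_{s+1}=\mathsf A_s\delta_s+\mathsf B_sw_s+\xi_s$, where for $s<t$,
$$\|\xi_s\|\le\tfrac12M_F(\|\delta_s\|^2+\|w_s\|^2)\le M_FS^2\theta^{-2(t-s)}|w|_t^2 .$$
The product $\mathsf A_{t-1}\cdots\mathsf A_{s+1}$ is the Jacobian of a $C\rho^{t-1-s}$-Lipschitz map. So the terms $\xi_s$ contribute at most $2M_FS^3|w|_t^2$ to $\delta_t$. Expanding $e$ at $x_t^\star$ gives
$$\Big\|\Phi_t(w)-e(x_t^\star)-\sum_{s<t}G_sw_s\Big\|\le(4LM_FS^3+C_\pi S^2)|w|_t^2\le M|w|_t^2, \tag{4}$$
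where $G_s=\nabla e(x_t^\star)\mathsf A_{t-1}\cdots\mathsf A_{s+1}\mathsf B_s$. This matrix is the derivative of $\Phi_t$ in $w_s$ at zero, so (1) gives $\|G_s\|\le\Lambda\rho^{t-1-s}$.

Apply (4) to $w=\sigma z$. The $z_s$ are independent and centered, with covariance $I/(d+2)$. Minkowski's inequality yields
$$\Big(\epsilon_t^2+\frac{\sigma^2}{d+2}\sum_{s<t}\|G_s\|_F^2\Big)^{1/2}\le\tilde\epsilon_t+M\sigma^2\le2M\sigma_0\sigma .$$
Thus $\|G_s\|\le1/(64\Lambda S^2)$. The geometric mean of the two bounds on $\|G_s\|$ is $\theta^{2(t-1-s)}/(8S)$. It follows that $\|\sum_sG_sw_s\|\le|w|_t/8$ for every $w$. If $|w|_t\le1/(8M)$, the remainder in (4) is also at most $|w|_t/8$. ∎

**Lemma A.2.** *Suppose all times in $[\tau,T]$ are good, $\Delta_\tau\le\beta$, and $\hat\pi$ is run from time $\tau$. Then the cost from time $\tau$ onward is $O_\star(\Delta_\tau^2+\sum_t\epsilon_t^2)$. If $\Delta_\tau=0$, then also $\Delta_t\le2S\alpha$ for all $t\in[\tau,T]$.*

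*Proof.* Set $w_t=0$ for $t<\tau$ and $w_t=e(\hat x_t)$ for $t\ge\tau$. By EISS, $\|\hat x_t-X_t(w)\|\le C\rho^{t-\tau}\Delta_\tau$. Put
$$r_t=|w|_t,\qquad g_t=\epsilon_t+\Lambda\rho^{t-\tau}\Delta_\tau\le1/(16M).$$
If $r_t\le1/(8M)$, Lemma A.1 gives $\|w_t\|\le g_t+r_t/4\le\max\{2g_t,r_t/2\}$. Hence
$$r_{t+1}\le\max\{\theta r_t,2g_t\}\le1/(8M).$$
Since $r_\tau=0$, this holds for all $t\in[\tau,T]$ by induction. Squaring and summing gives $\sum_tr_t^2\le4S\sum_tg_t^2$.

The cost bound now follows from
$$\Delta_t\le C\rho^{t-\tau}\Delta_\tau+Sr_t,\qquad \|\hat u_t-u_t^\star\|\le L\Delta_t+\epsilon_t.$$
If $\Delta_\tau=0$, the recursion gives $r_t\le2\alpha$. ∎

### A.3 Proof of Theorem 1

Let $\mathcal E$ be the sum, over the components of $P_{\rm rec}$, of the regression errors conditional on $x_1$. Then $\mathcal E\ge\sum_t(\epsilon_t^2+\tilde\epsilon_t^2)$, and its mean over $x_1$ is at most $3J_{\rm demo}(\hat\pi;P_{\rm rec})$. It suffices to bound the expected cost by $O_\star(\min\{T,\ell\}\sigma^{-2})\,\mathcal E$. Note that $\alpha^{-2}$ and $a^{-2}$ are both $O_\star(\sigma^{-2})$.

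Suppose first that $T\le2\ell$. If all times are good, apply Lemma A.2. Otherwise $\mathcal E\ge\alpha^2$, and the cost is at most $T\le T\mathcal E/\alpha^2$.

Now let $T>2\ell$, and call $t$ *late* if $t>\ell$. For late $t$,
$$\|x_t^\star-x_\infty\|\le CR\rho^{t-1}\le b.$$
Likewise, $\|\bar x-x_\infty\|\le b$.

**Case 1: all times are good.** By Lemma A.2, the rollout of $\hat\pi$ satisfies
$$\|\hat x_t-\bar x\|\le2S\alpha+CR\rho^{t-1}+b\le CR\rho^{t-1}+\beta/2 .$$
No burst is triggered, and the cost is $O_\star(\mathcal E)$.

**Case 2: some late time is bad.** Under $P_0$ and $P_\sigma$, every state is within $CR+S\sigma\le Q$ of $x_\infty$. Given late $t,t'$, couple two trajectories so that the $\ell$ perturbations before $t$ in the first equal those before $t'$ in the second. The resulting states differ by at most $2CQ\rho^\ell\le b$. Therefore
$$|\epsilon_t-\epsilon_{t'}|\le2Lb=\alpha/2,\qquad |\tilde\epsilon_t-\tilde\epsilon_{t'}|\le\alpha/2 .$$
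Every late time thus has $\max\{\epsilon_t,\tilde\epsilon_t\}\ge\alpha/2$. Hence $\mathcal E\ge T\alpha^2/8$, and the cost is at most $8\mathcal E/\alpha^2$.

**Case 3: all late times are good, but an earlier time is bad.** Here $\mathcal E\ge\alpha^2$.

If no burst is triggered, then $\Delta_{\ell+1}\le\beta/2+3b\le\beta$. Lemma A.2 bounds the cost by $\ell+O_\star(1+\mathcal E)$.

Suppose a burst is triggered at time $\tau$. Both $\tau$ and $\hat x_\tau$ are determined by $x_1$ and $\bar x$. No burst was triggered earlier, so $\|\hat x_{\tau-1}-x_\infty\|\le CR+1$. Also, $\|e(x_\infty)\|\le\epsilon_T+2Lb\le1$. One step of EISS gives
$$\|\hat x_\tau-x_\infty\|\le C(CR+1)+C\big(1+2L(CR+1)\big)\le Q .$$

Apply Proposition 3.2 with $y_i\equiv x_\infty$. By Part 1 and induction, every expert burst in $P_{\rm burst}$ starts within $Q$ of $x_\infty$. By time invariance, Part 2 compares the learner's burst with each of the $\lfloor T/\ell\rfloor\ge T/(2\ell)$ complete expert bursts. Averaging these bounds gives
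$$\Pr(\text{failure})\le\frac{6\ell\,\mathcal E}{a^2T}.$$

Failure costs at most $T$. On success, $\Delta_{\tau+\ell}\le2b\le\beta$, and Lemma A.2 applies from time $\tau+\ell\le2\ell+1$. So the expected cost is at most
$$2\ell+O_\star(1+\mathcal E)+6\ell\mathcal E/a^2 .$$
Since $1\le\mathcal E/\alpha^2$, both bounds in this case are $O_\star(\ell\sigma^{-2})\,\mathcal E$. ∎

### A.4 Proof of Corollary 3.3

All demonstration states lie in the ball of radius $HQ$ about $x_\infty$. We need only consider policies whose error vanishes somewhere in this ball. For these, $\|e\|^2\le U:=(4LHQ)^2$ throughout the ball. Fix such a policy and one component $P$ of the mixture.

Choose $k=O_\star(\log(2nT))$ so that $\xi:=\Lambda\rho^kHQ$ satisfies $8T\xi^2\le U/n$. For $t>k$, let $x_t'$ be the state obtained by restarting at $x_\infty$ at time $t-k$ and applying the same perturbations. For $t\le k$, let $x'_t=x_t$. Put $Y_t=(\|e(x'_t)\|-\xi)_+^2$. By EISS,
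$$Y_t\le\|e(x_t)\|^2\le2Y_t+8\xi^2 .$$

Regard $x_1$ as the noise at time 0. Each $Y_t$ depends only on the preceding $k$ noise variables, so $Y_t$ and $Y_{t'}$ are independent when $|t-t'|\ge k$. For $Z=\sum_tY_t$, we get $\mathbb EZ^2\le(\mathbb EZ)^2+2kU\,\mathbb EZ$. By Cauchy–Schwarz,
$$\Pr(Z>0)\ge\frac{\mathbb EZ}{\mathbb EZ+2kU}.$$

Let $p=\log(3|\Pi|/\delta)/n\le1/2$. A trajectory with $Z>0$ contains a label that the policy does not fit. By a union bound, with probability at least $1-\delta$, every consistent policy has $\Pr(Z>0)\le p$ under every component. Then $\mathbb EZ\le4kUp$, and
$$J_{\rm demo}(\hat\pi;P)\le8kUp+U/n .$$
Apply Theorem 1, which holds for every admissible $\bar x$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 2

Let $p_t=\|\hat y_t-x_t^\star\|$. Let $\mathbb E_{j,\tau}$ denote expectation under the component of $P_{\rm ad}$ with level $\lambda_j$ and phase $\phi\equiv\tau\pmod\ell$. With all sums truncated at time $T$, define
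$$\zeta_\tau=\sum_{t=\tau}^{\tau+\ell}(p_t^2+\epsilon_t^2)+\sum_{j<m}\sum_{t=\tau}^{\tau+\ell-1}\mathbb E_{j,\tau}\|e(x_t)\|^2 .$$
These quantities depend only on $x_1$. Counting how often each term appears gives
$$\mathbb E_{x_1}\sum_{\tau\le T}\zeta_\tau\le(\ell+1)(J_{\rm pred}+2J_{\rm demo})+2m\ell J_{\rm demo}. \tag{5}$$

Condition on the history up to a burst that starts at time $\tau$ with level $\lambda$. Let $\lambda'$ be the next burst's level, or 0 if there is none. We claim that
$$\mathbb E[\lambda'^2]\le\lambda^2/4+\lambda_0^2+O_\star(\zeta_\tau). \tag{6}$$

At every step $t$ executed in this burst, the stopping rule gives $\Delta_t\le3H\lambda+p_t$. The noise has norm at most $2\kappa\lambda$. So the total perturbation $w_t$ and the action satisfy
$$\|w_t\|\le\epsilon_t+2L\Delta_t+2\kappa\lambda,\qquad \|\hat u_t-u_t^\star\|\le\epsilon_t+L\Delta_t+2\kappa\lambda. \tag{7}$$
If the next burst starts at $t+1$, then $\Delta_{t+1}\le C(\Delta_t+\|w_t\|)$ and $\lambda'\le\max\{\lambda_0,2(\Delta_{t+1}+p_{t+1})\}$. Thus we always have
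$$\lambda'^2\le O_\star(\lambda^2+\zeta_\tau). \tag{8}$$

If $p_t>\lambda/4$ for some $t\in[\tau,\min\{\tau+\ell,T\}]$, then $\lambda^2\le16\zeta_\tau$, and (8) proves (6).

Otherwise $\Delta_\tau\le5\lambda/4\le2\lambda$. Apply Proposition 3.2, with $y_i=x^\star_{\tau+i}$, to the learner's burst run without early stopping and truncated at the horizon. There are two outcomes.

- *It does not fail.* Then $\|\hat x_t-\hat y_t\|\le2H\lambda+\lambda/4$ throughout, so early stopping does not occur. After $\ell$ steps this distance is at most $\lambda/4+\lambda/4$. Hence $\lambda'\le\max\{\lambda_0,\lambda/2\}$.
- *It fails.* This is impossible when $\lambda\ge\lambda_m$, because then $a\ge B$. Suppose $\lambda=\lambda_j$ with $j<m$. By Part 1 and induction, the matching expert burst starts within $\lambda/4$ of $x_\tau^\star$. By Part 2, failure has probability $O_\star(\zeta_\tau/\lambda^2)$.

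Using (8) on the failure event proves (6).

Let $\mu_n$ be the level of the $n$-th burst, or 0 if there is none. There are at most $T$ bursts, with distinct starting times, and their levels are bounded given $x_1$ by (8). Also, $\mu_1^2\le\lambda_0^2+4p_1^2$. Summing (6) and rearranging gives
$$\mathbb E\sum_n\mu_n^2\le O_\star\Big(T\lambda_0^2+\sum_\tau\zeta_\tau\Big).$$
By (7), the cost is at most $O_\star\big(\ell\sum_n\mu_n^2+\sum_t(p_t^2+\epsilon_t^2)\big)$. Average over $x_1$ and use (5). ∎

### B.2 Proof of Theorem 3

Let $k$ be the least integer with $\theta^k\le1/(16\Lambda S)$, and put $q=(\theta^{2k}/2)^{dk}$. Then
$$\log(1/q)=O\Big(\frac d{1-\rho}\log^2\frac{2LC}{1-\rho}\Big).$$

**Lemma B.1.** *Let $c>0$ and $0<\nu\le2c\theta^{-k}$. Suppose $\|\Phi_t(w)\|\ge c$. For $1\le i<t$, suppose that $\|w_{t-i}\|\le\nu$ when $i\le k$, and $\|w_{t-i}\|\le c\theta^{-i}$ when $i>k$. Then $\mathbb E\|\Phi_t(\nu z)\|^2\ge qc^2/4$.*

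*Proof.* Put $\eta=\theta^{2k}$. For $i\le\min\{k,t-1\}$, consider the ball of radius $\eta\nu/2$ centered at $(1-\eta/2)w_{t-i}$. It lies inside the noise ball and within distance $\eta\nu$ of $w_{t-i}$. So, with probability at least $q$, we have $\|\nu z_{t-i}-w_{t-i}\|\le\eta\nu$ for all these $i$.

For $i>k$, the distance is always at most $3c\theta^{-i}$. On the event above, (1) gives
$$\|\Phi_t(\nu z)-\Phi_t(w)\|\le\Lambda S\eta\nu+\frac{3\Lambda c}{\rho}\sum_{i>k}\theta^{3i}\le8\Lambda S\theta^kc\le c/2 .$$
Hence $\|\Phi_t(\nu z)\|\ge c/2$ with probability at least $q$. ∎

Now let $w_t=e(\hat x_t)=\Phi_t(w)$ be the learner's perturbations. Put $r_t=|w|_t$, $\sigma_{\min}=2^{1-m}\sigma$, and
$$V_t=\sum_{j<m}\mathbb E\|\Phi_t(2^{-j}\sigma z)\|^2.$$
The mean of $\sum_tV_t$ over $x_1$ is $mJ_{\rm demo}(\hat\pi;P_{\rm ms})$.

**Case 1: $\|w_t\|\le\sigma$ for all $t\le T$.** Consider a time at which $c:=\|w_t\|>\max\{\theta r_t,\sigma_{\min}\}$. By the definition of $r_t$, we have $\|w_{t-i}\|\le c\theta^{-i}$ for all $1\le i<t$.

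Let $\nu$ be the smallest available noise scale that is at least $\min\{\sigma,c\theta^{-k}\}$. Then $\nu\le2c\theta^{-k}$, and Lemma B.1 gives $c^2\le4V_t/q$. Consequently, at every time,
$$r_{t+1}^2\le\theta^2r_t^2+\sigma_{\min}^2+4V_t/q .$$
Sum over $t$, and use $\Delta_t\le Sr_t$ and $\|\hat u_t-u_t^\star\|\le L\Delta_t+r_{t+1}$. The cost is $O_\star(T\sigma_{\min}^2+q^{-1}\sum_tV_t)$.

**Case 2: there is a first time $t$ with $\|w_t\|>\sigma$.** Lemma B.1 with $c=\nu=\sigma$ gives $V_t\ge q\sigma^2/4$. So the cost is at most $T\le4TV_t/(q\sigma^2)$, which proves the bound with $T_0=T$. Under condition (a), this case cannot occur.

Under condition (b), let $n=\min\{k,t-1\}$ and take any $t'\in(k,T]$. Define $w'_{t'-i}=w_{t-i}$ for $1\le i\le n$, with all earlier entries zero. The last $n$ steps of the two trajectories start from $\hat x_{t-n}$ and $x^\star_{t'-n}$. These states differ by at most $2CR+\Delta_{t-n}$.

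Either $n=t-1$ and $\Delta_{t-n}=0$, or $n=k$ and $\Delta_{t-n}\le S\sigma$. In both cases,
$$\|\Phi_{t'}(w')\|\ge\sigma-2\Lambda CR-\Lambda\rho^kS\sigma\ge\sigma/2 .$$
Lemma B.1 with $c=\sigma/2$ and $\nu=\sigma$ gives $V_{t'}\ge q\sigma^2/16$. Counting $t$ itself, this holds at no fewer than $\max\{1,T-k\}\ge T/(k+1)$ times. The cost is therefore at most $16(k+1)\sum_sV_s/(q\sigma^2)$.

Averaging over $x_1$ proves the theorem with $K=O_\star(1/q)$. ∎

## Appendix C. Proofs for Section 5

In any dimension, let $\psi$ be a smooth radial function with values in $[0,1]$, equal to 1 when $\|u\|\le1$ and to 0 when $\|u\|\ge2$. A fixed radial profile makes its Lipschitz and smoothness constants universal.

By volume, a maximal 4-separated subset of a ball of radius 8 in $\mathbb R^d$ has at least $2^d$ points. Translating, we obtain a 4-separated set $\mathcal V$ of exactly $2^d$ points, each with $3\le\|v\|\le19$.

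### C.1 Proof of Proposition 5.1

The state is scalar. For $v\in\mathcal V$, set
$$\pi^\star_v(x)=xv,\qquad f_v(x,u)=R\Big(1-\psi\Big(\frac{u-xv}{R}\Big)\Big).$$
Then $F(x,w)=R(1-\psi(w/R))$ does not depend on $x$. Both assumptions hold with universal constants, and $x_\infty=0$. Let $x_1=R$ with probability $1/(2n)$, and $x_1=0$ otherwise.

Perturbations of norm at most $R$ give $x_t=0$ for all $t\ge2$. So the zero policy has $J_{\rm demo}\le19^2R^2/(2n)$.

Draw $v$ uniformly from $\mathcal V$. With probability at least $1/2$, all demonstrations start at 0, and the data is then independent of $v$. Condition on such data and on all of the learner's randomness.

A rollout from $R$ stays at $R$ as long as $\|u_t/R-v\|\ge2$. Along the constant history $R,R,\dots$, the learner's actions form a fixed sequence. Each action violates this inequality for at most one $v$. With probability at least $1/2$, none of the first $N=\min\{T,2^{d-1}\}$ actions does so.

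Each of these $N$ steps costs 1: the first through its action error, and the others because $x_t^\star=0$. The average over $v$ of $\mathbb EJ_{\rm traj}$ is thus at least $\frac12\cdot\frac1{2n}\cdot\frac N2$. ∎

### C.2 Proof of Proposition 5.2

Take states $x\in\mathbb R\times\mathbb R^d$, dynamics $f(x,u)=(0,u)$, expert $\pi^\star=0$, and initial state $x_1=(4,0)$. Put $\eta=1/21$ and fix an integer $0\le N<T$.

For $v\in\mathcal V$ and $0\le j\le N$, consider the open ball of radius $2\eta^j$ centered at $(0,\eta^jv)$. It lies in the shell $\eta^j<\|x\|<21\eta^j$. All these balls are therefore disjoint, and they avoid the open ball of radius 2 about $x_1$.

By averaging, there is a $v$ whose balls receive at most $T2^{-d}$ visits in expectation under $P$. Define
$$\hat\pi(x)=\eta^Nv\,\psi(x-x_1)+v\,\psi\big(x-(0,v)\big)+\sum_{j=1}^N\eta^{j-1}v\,\psi\big(\eta^{-j}x-(0,v)\big).$$
The terms are nonzero on disjoint sets, so $\hat\pi$ is $O(1)$-Lipschitz. For $N=0$, it is also $O(1)$-smooth.

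Its rollout plays $\eta^Nv,\eta^{N-1}v,\dots,v$, and then plays $v$ forever. After time 1, every feasible state has first coordinate zero, where the first term vanishes. Hence
$$J_{\rm traj}(\hat\pi)\ge T-N,\qquad J_{\rm demo}(\hat\pi;P)\le19^2\big(\eta^{2N}+T2^{-d}\big).$$

Taking $N=0$ proves the first claim of Part 1. If the perturbations have norm at most 1, the ball about $(0,v)$ is never visited, so $J_{\rm demo}\le19^2$; this proves the second claim. Taking $N=\lfloor T/2\rfloor$ proves Part 2. ∎
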